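# Sharp Rates for Learning Energy-based Generative Models by Diffusive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-dependent energy-based model can be trained by adding to denoising score matching (DSM) a loss that asks which of $N$ noise levels produced a sample. OuYang, Grenioux and Hernández-Lobato (2026) proposed this *Diffusive Classification* (DiffCLF) objective and proved uniqueness of the minimizer and asymptotic normality. Their results do not say how the error depends on the dimension or on the separation of the modes. We replace both by quantitative bounds.

Consider a variance-exploding diffusion in dimension $d$ whose noise grows by a factor $e^L$ up to the diameter of the data, and let $\Lambda=L\sqrt{2d}$. For every such data distribution and every model, the log-density error is at most a constant times $\Lambda^2$ times the excess DSM loss, plus a constant times $\Lambda^2+\Lambda^3/N$ times the excess classification loss. Training on $M$ batches then gives an error of order $(\Lambda^2/N+\Lambda^3/N^2)/M$, up to a logarithm and factors describing the model class. Matching examples show that these orders in $\Lambda$ and $N$ are exact. The upper bounds also cover stochastic interpolants that are multimodal at every time.

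## 1 Introduction

Boltzmann generators, model composition and free-energy estimation use the values of a learned energy as well as its gradient. Score matching controls these values poorly: a model can give the wrong weights to well-separated modes at an exponentially small cost in loss (Wenliang & Kanagawa, 2021; Koehler et al., 2023).

OuYang et al. (2026) address this blindness by using the energies at $N$ random noise levels as the logits of a classifier. Their Proposition 3.2 states that the true marginals are the only minimizer of the classification loss plus DSM. Their Proposition 3.3 states that the empirical minimizer is consistent and asymptotically normal, with covariance $\Sigma_N$. A corollary states that $\Sigma_N$ is within $C/N$ of its limit for $N\ge N_0$, with $C$ and $N_0$ unspecified.

These statements do not yet exclude blindness. Gaussian-noised densities are positive everywhere, so DSM alone already has a unique minimizer among normalized models. What matters is how large the error can be when the excess loss is small but positive, and how many levels and samples are needed to make it small.

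**Our contributions.**

- We strengthen uniqueness to a global stability inequality, valid for every $N\ge2$. It needs no isoperimetric assumption on the marginals and no bound on the model (Theorem 3.1).
- We strengthen consistency to a finite-sample oracle inequality (Theorem 3.2), and bound $\Sigma_N$ by an explicit multiple of the inverse Fisher information (Theorem 3.3).
- We prove matching lower bounds (Theorem 3.4). In the worst case, the variance falls like $1/N^2$ until $N\asymp L\sqrt d$, and like $1/N$ afterwards.
- We show that two *neighbouring* levels attain the best stability constant that any way of sampling levels can achieve.

## 2 Preliminary

Throughout, $C$ denotes an absolute constant, and $\lesssim$, $\gtrsim$ hide only absolute constants.

### 2.1 General framework

Let $Y_t=X_t+\gamma_tZ$ in $\mathbb R^d$ for $t\in[0,1]$. The process $X$ has $C^1$ paths, $\gamma$ is $C^1$ and positive, and $Z$ is an independent standard Gaussian. Let $p_t$ be the density of $Y_t$.

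A model is a family $p^\theta_t(y)=\exp(-\mathrm U^\theta_t(y)+\mathrm F^\theta_t)$ that is jointly measurable and locally Lipschitz in $y$. It is *normalized* if each $p_t^\theta$ integrates to one, which we do not assume in general. Its log-density error is
$$h_t=\log p^\theta_t-\log p_t .$$

Let $T$ be uniform on $[0,1]$. A *batch* consists of $N\ge2$ independent copies $(T_i,X^i,Z^i)$ of $(T,X,Z)$. Write $\mathbf T=(T_1,\dots,T_N)$ and $Y^i=X^i_{T_i}+\gamma_{T_i}Z^i$. The two losses are
$$\mathcal L_{\rm DSM}=\mathbb E\,\big|\gamma_T\nabla\log p^\theta_T(Y_T)+Z\big|^2,\qquad 
\mathcal L_{\rm clf}=-\mathbb E\,\frac1N\sum_{i=1}^N\log\frac{p^\theta_{T_i}(Y^i)}{\sum_j p^\theta_{T_j}(Y^i)} .\tag{1}$$
Let $\mathcal E_{\rm DSM}$ and $\mathcal E_{\rm clf}$ be their excesses over the values at the true marginals.

Put $a=\gamma_T\nabla h_T(Y_T)$ and $\xi=Z-\mathbb E[Z\mid T,Y_T]$. By Tweedie's formula the DSM integrand is $|a+\xi|^2$, so $\mathcal E_{\rm DSM}=\mathbb E|a|^2$. We use the standard weight $\gamma_t^2$ in DSM. The unweighted excess is at least $\mathcal E_{\rm DSM}/\max_t\gamma_t^2$, so Theorem 3.1 applies to it as well.

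### 2.2 Speed and separation

The process enters the bounds through two quantities.

**(A1) Speed.** There is a bounded measurable function $v\ge1$ such that, almost surely, $|\dot X_t|^2+2d\,\dot\gamma_t^2\le v(t)^2\gamma_t^2$ for all $t$.

**(A2) Separation.** There are $r\ge0$ and copies $X,X',X''$ of the process, with $X$ and $X''$ independent, such that almost surely $|X_0-X_0'|\le r\gamma_0$ and $|X'_1-X''_1|\le r\gamma_1$.

Set
$$J_q=\int_0^1v(t)^q\,dt,\qquad \Gamma_N=J_2+\frac{J_3}{N}.$$
In the examples, $L\ge1$.

**Example 1: Diffusion models.** Let the data $\mathsf x$ lie in a set of diameter $D$. In the variance-exploding case, $X_t=\mathsf x$ and $\gamma_t=\gamma_0e^{Lt}$. Then $v\equiv\Lambda:=L\sqrt{2d}$, and the choice $X'=X$ gives $r=D/\gamma_1$. Taking $\gamma_1=D$, as Song & Ermon (2020) recommend, yields
$$r=1,\qquad L=\log(D/\gamma_0),\qquad\Gamma_N=\Lambda^2+\Lambda^3/N .$$
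In the variance-preserving case, $X_t=\alpha_t\mathsf x$ with $\alpha_t^2+\gamma_t^2=1$ and $\gamma_t/\alpha_t\propto e^{Lt}$. If $|\mathsf x|\le R$, one can take $v^2=L^2(2d+R^2/4)$ and $r=2R\alpha_1/\gamma_1$.

**Example 2: Stochastic interpolants.** Let $\mathsf x_0,\mathsf x_1$ be independent and lie in a common set of diameter $D$. Take $X_t=(1-s)\mathsf x_0+s\,\mathsf x_1$ and $\gamma_t^2=s(1-s)$, where $s=\operatorname{sigmoid}(L(2t-1))$. Then one can take $v^2=L^2(2d+D^2)$. Obtain $X'$ from $X$ by redrawing $\mathsf x_1$, and $X''$ from $X'$ by redrawing $\mathsf x_0$. This gives $r=De^{-L/2}$, even when every $p_t$ is multimodal.

### 2.3 Measuring the error of an energy

Split $[0,1]$ into $K=\lceil3J_1\rceil$ consecutive intervals $I_1,\dots,I_K$, called *cells*, with $\int_{I_k}v=J_1/K\in[\frac14,\frac13]$. Let $\rho(u)=\min(u^2,|u|)$ and define
$$\operatorname{Err}(\theta)=\inf_{c\in\mathbb R}\ \max_{1\le k\le K}\ \mathbb E\big[\rho\big(h_T(Y_T)-c\big)\ \big|\ T\in I_k\big].$$
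Define $\overline{\operatorname{Err}}\le\operatorname{Err}$ in the same way with $\bar\rho(u)=\min(u^2,1)$.

One constant $c$ serves all modes and all times; it is needed because neither loss detects it. Because of the maximum, the least noisy cell is controlled on its own.

Suppose that $\operatorname{Err}\le\epsilon$. The inequality $|u|\le\sqrt{\rho(u)}+\rho(u)$ has two consequences.

- If two regions each have probability at least $\pi$ within a cell, the averages of $h$ over them differ by at most $2(\sqrt{\epsilon/\pi}+\epsilon/\pi)$. For a model that reweights modes, this difference is the error in their log-odds.
- For a normalized model, the averages of $\mathrm{KL}(p_t\|p_t^\theta)=-\mathbb E h_t(Y_t)$ over any two cells differ by at most $2(\sqrt\epsilon+\epsilon)$. Accuracy at the noisy end therefore transfers to the data end.

## 3 Rates for learning energies via classification

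Assume (A1) and (A2). All proofs are in Appendix A.

**Theorem 3.1 (Stability).** *For every model and every $N\ge2$,*
$$\operatorname{Err}(\theta)\ \lesssim\ e^{2r^2}J_2\,\mathcal E_{\rm DSM}(\theta)+\Big(J_2+\frac{J_3}{N}\Big)\,\mathcal E_{\rm clf}(\theta).$$
*Suppose instead that $\mathcal L_{\rm clf}$ uses neighbouring pairs: $N=2$, an index $k<K$ is drawn uniformly, and $T_1,T_2$ are drawn independently and uniformly from $I_k$ and $I_{k+1}$. Then the bound holds without the term $J_3/N$.*

To see why, condition on the clean path. Each level is then a single Gaussian, on which DSM makes $h_t$ nearly constant. Gaussians in adjacent cells overlap, so classification ties these constants together across time, and (A2) ties them together across paths. The term $J_3/N$ pays for sampled levels that have no neighbour in their batch.

Now let $\hat{\mathcal L}$ be the empirical version of $\mathcal L_{\rm DSM}+\mathcal L_{\rm clf}$ on $M$ independent batches, with both terms averaged over all $n=NM$ samples.

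**Theorem 3.2 (Finite-sample error).** *Let $r\le1$ and $n\ge3$, and let $\hat\theta$ minimize $\hat{\mathcal L}$ over a finite class $\Theta$. Suppose that $b\ge1$ satisfies $\mathbb E\exp((|a|^2+|\xi|^2)/b)\le2$ for every model in $\Theta$. Then*
$$\mathbb E\,\overline{\operatorname{Err}}(\hat\theta)\ \lesssim\ \Gamma_N\min_{\theta\in\Theta}\big(\mathcal E_{\rm DSM}+\mathcal E_{\rm clf}\big)(\theta)+\Big(\frac{J_2}{N}+\frac{J_3}{N^2}\Big)\frac{b\,(\log n)\,\log(e|\Theta|)}{M}.$$

The class need not contain the truth, and the logits need not be bounded. For a network stored in finite precision, $\log|\Theta|$ is at most its number of bits. If the norm of the predicted noise $\gamma_T\nabla\log p_T^\theta(Y_T)$ has sub-Gaussian norm at most $B_0$, one can take $b\lesssim d+B_0^2$. By Jensen's inequality, the true model has $B_0\lesssim\sqrt d$ whatever the data.

Next consider a smooth family with $p^{\theta^\star}_t=p_t$. Let $g_t=\nabla_\theta\log p_t^\theta|_{\theta^\star}$, assumed locally Lipschitz in $y$, and let $G=\gamma_T\nabla_yg_T(Y_T)$ be its scaled Jacobian. Put
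$$\bar g(\mathbf T,y)=\frac{\sum_jp_{T_j}(y)g_{T_j}(y)}{\sum_jp_{T_j}(y)},\qquad D_i=g_{T_i}(Y^i)-\bar g(\mathbf T,Y^i).$$
Define the following matrices, assumed finite:
$$\mathcal F=\operatorname{Cov}\big(g_T(Y_T)\big),\quad \mathcal I_N=\mathbb E\,D_1D_1^\top,\quad\mathcal P=2\,\mathbb E\,GG^\top,\quad\mathcal C=4\,\mathbb E\,G\xi\xi^\top G^\top .$$
For a normalized family, $\mathcal F$ is the Fisher information of one observation $(T,Y_T)$. Under the usual regularity conditions, $\sqrt M(\hat\theta-\theta^\star)$ has limiting covariance
$$\Sigma_N=H_N^{-1}V_NH_N^{-1},\qquad H_N=\mathcal I_N+\mathcal P,\qquad V_N=\frac{\mathcal C+\mathbb E\operatorname{Cov}(D_1\mid\mathbf T)}N .\tag{2}$$
This is the formula of OuYang et al. (2026), written for $N$ DSM terms per batch. Their version with one DSM term is covered by replacing $\kappa$ below with $N\kappa$.

**Theorem 3.3 (Asymptotic covariance).** *Let $r\le1$, $\mathcal F\succ0$ and $\mathcal C\preceq\kappa\mathcal P$ with $\kappa\ge0$. Then for every $N\ge2$,*
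$$H_N\succeq\frac{\mathcal F}{C\,\Gamma_N},\qquad \Sigma_N\preceq C(1+\kappa)\Big(\frac{J_2}{N}+\frac{J_3}{N^2}\Big)\mathcal F^{-1}.$$

One may take $\kappa=2\operatorname{ess\,sup}\|\operatorname{Cov}(Z\mid T,Y_T)\|$. Invertibility of $H_N$ now follows from $\mathcal F\succ0$, with no rank assumptions on $\mathcal I_N$ or $\mathcal P$.

All three theorems are tight already for two modes.

**Theorem 3.4 (Sharpness).** *Let $d\ge4$, $r\ge1$ and $L\ge L_0$, where $L_0$ is an absolute constant. Consider the variance-exploding process with data uniform on $\{-e_1,e_1\}$ and $\gamma_1=2/r$. Put $\zeta=\exp(-e^{L/2}/32)$. For each $\eta\in(0,\frac14]$ there are three normalized models with $\overline{\operatorname{Err}}\gtrsim\eta^2$ that satisfy, respectively, for all $N$:*

1. *$\mathcal E_{\rm clf}=0$ and $\mathcal E_{\rm DSM}\lesssim\eta^2(\Lambda^{-2}+\zeta)$.*
2. *$\mathcal E_{\rm DSM}\lesssim\eta^2\zeta$ and $\mathcal E_{\rm clf}\lesssim\eta^2/\Gamma_N$. Moreover, $\mathcal E_{\rm clf}\lesssim\eta^2/\Lambda^2$ under any joint law of the classification times.*
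3. *$\mathcal E_{\rm clf}=0$ and $\mathcal E_{\rm DSM}\lesssim\eta^2e^{-r^2/32}$.*

*With unnormalized models, claims 1 and 2 hold with $\zeta$ replaced by $0$. If $r=1$ and $\zeta\le\Lambda^{-4}$, then also:*

4. *There is a normalized one-parameter family with $\kappa=1$ and $\Sigma_N\gtrsim(\Gamma_N/N)\mathcal F^{-1}$ for all $N$. It has two-element subclasses $\Theta_M$, containing the truth and with $b\lesssim1$, for which $\liminf_{M\to\infty}M\,\mathbb E\,\overline{\operatorname{Err}}(\hat\theta)\gtrsim\Gamma_N/N$.*

Claims 1 and 2 show that both coefficients in Theorem 3.1 have the right order, and that neighbouring pairs are an optimal way to sample levels.

Claim 3 shows that exponential growth in $r^2$ is unavoidable. DiffCLF *is* mode-blind if the process never brings the modes together.

Claim 4 shows that Theorem 3.3 is tight, and that Theorem 3.2 is tight up to $\log n$. Its condition on $\zeta$ holds once $L\gtrsim\log\log d$.

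**Computational cost.** A batch requires $N^2$ energy evaluations. In Example 1 with bounded $\kappa$, the worst-case variance times this cost is of order $\Lambda^3+N\Lambda^2$. Raising $N$ up to $\Lambda$ therefore saves samples at no cost in order of computation. Raising it further costs computation and saves at most a constant factor in samples.

**Beyond bounded data.** Suppose (A1) and (A2) hold only for the law of $X$ conditioned on an event of probability $1-\delta$. Then Theorems 3.1 and 3.2 hold for $\overline{\operatorname{Err}}$ with $\delta$ added to the right-hand side (Appendix A.2).

Any process in Section 2.1 satisfies (A1) and (A2), for some $v$ and $r$, on the event $\{\sup_t(|X_t|+|\dot X_t|)\le R\}$. Letting $R\to\infty$ shows that zero excess loss forces $h$ to be almost everywhere constant, and hence zero for a normalized model. This recovers the uniqueness theorem for these processes.

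## 4 Connection to other works

### 4.1 Combining spatial and temporal losses

Score matching has been combined with classification of the noise level by Yadin et al. (2024) and Aggarwal et al. (2025), and with time score matching by Guth et al. (2025). Classifying adjacent levels goes back to Rhodes et al. (2020).

The closest follow-up to OuYang et al. (2026) is Yu et al. (2026), who unify these losses. They prove consistency and a sandwich formula for their estimator; those two theorems leave the size of the constants open.

Both Guth et al. and Yu et al. explain informally that modes can be compared along high-probability paths in space and time. Our proof makes that picture quantitative.

### 4.2 Statistical efficiency and isoperimetry

Koehler et al. (2023) bound the Hessian of score matching from below through a Poincaré inequality. We use the same step in Theorem 3.3.

Qin & Risteski (2024) apply this idea to an annealed score matching loss. For Gaussian mixtures with a shared covariance, they obtain asymptotic bounds polynomial in the dimension and the diameter. Their argument builds on the decomposition into mixture components of Ge et al. (2018), as does our conditioning on the clean path. Our results concern a different loss and arbitrary bounded data, and they hold far from the optimum. In the variance-exploding case they are polylogarithmic in the diameter.

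Lütke Schwienhorst et al. (2026) and Dennehy et al. (2026) study parameter recovery by DSM across noise levels when the model is the noised version of a single density. A free time-dependent energy lacks this structure, and claim 2 of Theorem 3.4 shows that DSM alone can then miss the weights.

Finally, an integrated Fisher information like $J_2$ governs the estimation of normalizing constants when the energies are known (Gelman & Meng, 1998; Chehab et al., 2023). Here the energies are unknown, and the random choice of finitely many levels adds the term $J_3/N$.

## 5 Conclusion

For DiffCLF combined with DSM, the single quantity $J_2+J_3/N$ controls stability, finite-sample error and asymptotic covariance, and its order is exact for geometric diffusion schedules.

Three limitations remain. The error is measured under the data and averaged within cells, so the bounds do not restrict the mass that an unnormalized model puts far from the data. The statistical lower bounds concern the DiffCLF estimator, not all estimators. Optimization is not analysed.

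## Appendix A. Proofs of theorems

**Outline.** Appendix A.1 proves a functional inequality (Lemma A.4). Appendices A.2–A.4 derive the three upper bounds from it. Appendix A.5 proves the lower bounds.

Write $\phi(u)=e^u-1-u$. Since $\phi$ is convex and $\phi(u)/u^2$ is increasing,
$$\phi(u)\ge\rho(u)/e\ \text{ for all }u,\qquad\phi(u)\le u^2\ \text{ for }u\le1.\tag{3}$$

### A.1 Lemmata

**Lemma A.1 (Variational form).** *For any law of $\mathbf T$,*
$$\mathcal E_{\rm clf}=\min_{c}\ \mathbb E\,\frac1N\sum_i\phi\big(h_{T_i}(Y^i)-c(\mathbf T,Y^i)\big),$$
*where the minimum is over measurable functions. It is attained at $c^*=\log\big(\sum_jp^\theta_{T_j}/\sum_jp_{T_j}\big)$.*

*Proof.* Fix $\mathbf T$ and $y$, and abbreviate $p_i=p_{T_i}(y)$, and likewise $p_i^\theta$ and $h_i$. The function
$$c\mapsto\sum_ip_i\,\phi(h_i-c)=e^{-c}\sum_ip^\theta_i-\sum_ip_i-\sum_ip_i(h_i-c)$$
is convex and stationary at $c^*$, where it equals $\sum_ip_i(c^*-h_i)$. The quantity $c^*-h_i$ is the model's classification loss for label $i$ minus that of the truth. Integrate over $y$ and $\mathbf T$ and divide by $N$. ∎

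For a path $x$, let $P_t^x$ be the density of $\mathcal N(x_t,\gamma_t^2\mathrm I_d)$.

**Lemma A.2 (Overlap).** *Let $x,x'$ be paths satisfying the bound in (A1).*

*(a) If $s,t\in I_k\cup I_{k+1}$, then $\int\min(P^x_s,P^x_t)\ge\frac12$.*

*(b) If $|x_0-x_0'|\le r\gamma_0$ and $t\in I_1$, then $\int\min(P^x_t,P_t^{x'})\ge\frac14e^{-2r^2}$. The same holds if $|x_1-x'_1|\le r\gamma_1$ and $t\in I_K$.*

*Proof.* (a) With $z=(y-x_t)/\gamma_t$,
$$\partial_t\log P_t^x=\frac{\langle\dot x_t,z\rangle+\dot\gamma_t(|z|^2-d)}{\gamma_t}.$$
Its second moment under $P_t^x$ is $(|\dot x_t|^2+2d\dot\gamma_t^2)/\gamma_t^2\le v(t)^2$. Hence $\|\partial_tP^x_t\|_1\le v(t)$ and $\|P_s^x-P_t^x\|_1\le\frac23$. The overlap equals $1-\frac12\|P_s^x-P_t^x\|_1$.

(b) Since $|\dot\gamma|/\gamma\le v/\sqrt2$, the function $\gamma$ varies by a factor of at most $e^{1/4}$ on a cell. Therefore
$$|x_t-x'_t|\le r\gamma_0+2\int_{I_1}v\gamma\le e^{1/4}\big(r+\tfrac23\big)\gamma_t\le(2r+1)\gamma_t .$$
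By Cauchy–Schwarz, $\int\min(P,P')\ge\frac12\big(\int\sqrt{PP'}\big)^2$ for any two densities. For these Gaussians the right side is at least $\frac12e^{-(2r+1)^2/4}\ge\frac14e^{-2r^2}$. The case of $I_K$ is symmetric. ∎

Let $\delta_k$ be the length of $I_k$, and let $N_k$ count the times $T_i$ in $I_k$. Put
$$\mu_k=\frac{\mathbb E\min(N_k,N_{k+1})}{N},\qquad A=\sum_{k\le K}\frac1{\delta_k},\qquad B=\sum_{k<K}\frac1{\mu_k}.$$
For neighbouring pairs, put instead $B=(K-1)^2\le9J_2$.

**Lemma A.3 (Occupancy).** *We have $A\le16J_2$. For independent uniform times, $B\le256\,\Gamma_N$.*

*Proof.* Hölder's inequality and $\int_{I_k}v\ge\frac14$ give $\delta_k^{-1}\le16\int_{I_k}v^2$ and $\delta_k^{-2}\le64\int_{I_k}v^3$. The first of these bounds $A$.

Next, $\min(N_k,N_{k+1})\ge N_kN_{k+1}/(N_k+N_{k+1})$, with $0/0=0$. Expand the numerator as a sum over pairs $i\ne j$. Given $T_i\in I_k$ and $T_j\in I_{k+1}$, the denominator is $2+\mathrm{Bin}(N-2,\delta_k+\delta_{k+1})$. Jensen's inequality gives
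$$\mu_k\ge\frac{(N-1)\delta_k\delta_{k+1}}{2+(N-2)(\delta_k+\delta_{k+1})},\qquad\text{so}\qquad\frac1{\mu_k}\le\frac1{\delta_k}+\frac1{\delta_{k+1}}+\frac4{N\delta_k\delta_{k+1}} .$$
Thus $B\le2A+\frac4N\sum_k\delta_k^{-2}\le32J_2+256J_3/N$. ∎

Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $0\le\omega(u)\le u$. Write $\|U\|_\omega=(\mathbb E\,\omega(|U|)^2)^{1/2}$. Since $\omega$ is subadditive, $\|\cdot\|_\omega$ satisfies the triangle inequality. It is also at most the $L^2$ norm.

**Lemma A.4 (Functional inequality).** *Let $h_t(y)$ be any measurable function that is locally Lipschitz in $y$, and let $c(\mathbf T,y)$ be measurable. Put*
$$\mathcal D=\mathbb E\,\gamma_T^2|\nabla h_T(Y_T)|^2,\qquad\mathcal Q=\mathbb E\,\frac1N\sum_i\omega\big(|h_{T_i}(Y^i)-c(\mathbf T,Y^i)|\big)^2 .$$
*Then there is $c_0\in\mathbb R$ such that, for every $k$,*
$$\mathbb E\big[\omega(|h_T(Y_T)-c_0|)^2\mid T\in I_k\big]^{1/2}\le17e^{r^2}\sqrt{A\mathcal D}+8\sqrt{B\mathcal Q}.$$

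*Proof.* We may assume that $\mathcal D$ and $\mathcal Q$ are finite. Let $\tau_k$ be uniform on $I_k$, independently of each other and of everything else.

**Step 1 (one level).** Define
$$m_t(x)=\int h_tP_t^x,\qquad e(t,x)=\int(h_t-m_t(x))^2P_t^x .$$
The Gaussian Poincaré inequality states that $e(t,x)\le\gamma_t^2\int|\nabla h_t|^2P_t^x$, and that $h_t$ is square-integrable when the right side is finite. So $m_t(x)$ is defined for almost all $(t,x)$.

Let $e(t)=\mathbb E\,e(t,X)$ and $e_k=\mathbb E\,e(\tau_k)$. Then $\sum_k\delta_ke_k\le\mathcal D$, and Cauchy–Schwarz gives
$$\sum_k\sqrt{e_k}\le\sqrt{A\mathcal D}.\tag{4}$$

**Step 2 (adjacent cells).** Let
$$\Delta(s,t)=\|m_s(X)-m_t(X)\|_\omega^2,\qquad\Delta_k=\mathbb E\,\Delta(\tau_k,\tau_{k+1}),\qquad q_i=\int\omega(|h_{T_i}-c(\mathbf T,\cdot)|)^2\,p_{T_i}.$$
Fix $\mathbf T$ with $T_i\in I_k$ and $T_j\in I_{k+1}$. For every $y$,
$$\omega(|m_{T_i}(x)-m_{T_j}(x)|)^2\le4\sum_{l\in\{i,j\}}\Big[(h_{T_l}(y)-m_{T_l}(x))^2+\omega(|h_{T_l}(y)-c(\mathbf T,y)|)^2\Big].$$
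Integrate against $\min(P^x_{T_i},P^x_{T_j})$, use Lemma A.2(a), and average over $x$. This gives
$$\Delta(T_i,T_j)\le8\big[e(T_i)+e(T_j)+q_i+q_j\big].\tag{5}$$

For independent times, sum (5) over all such pairs $(i,j)$ with weight $1/\max(N_k,N_{k+1})$. The total weight is $\min(N_k,N_{k+1})$, and each index receives weight at most one. Given which cell contains each time, the times are independent and uniform in their cells. Taking expectations and dividing by $N\mu_k$ therefore yields
$$\Delta_k\le8(e_k+e_{k+1})+\frac{8(Q_k+Q_{k+1})}{\mu_k},\qquad Q_k=\frac1N\,\mathbb E\sum_{i:T_i\in I_k}q_i .$$
Since $\sum_kQ_k=\mathcal Q$, inequality (4) and Cauchy–Schwarz give
$$S:=\sum_{k<K}\sqrt{\Delta_k}\le6\sqrt{A\mathcal D}+4\sqrt{B\mathcal Q}.\tag{6}$$

For neighbouring pairs, (5) gives $\Delta_k\le8(e_k+e_{k+1})+8\,\mathbb E[q_1+q_2\mid k]$. These conditional expectations sum to $2(K-1)\mathcal Q$, so (6) holds with $B=(K-1)^2$.

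In both cases, the triangle inequality gives $\|m_{\tau_j}(X)-m_{\tau_k}(X)\|_\omega\le S$ for all $j,k$.

**Step 3 (different paths).** For $t\in I_1$, integrate
$$(m_t(X)-m_t(X'))^2\le2(h_t-m_t(X))^2+2(h_t-m_t(X'))^2$$
against $\min(P_t^X,P_t^{X'})$. Lemma A.2(b) gives $\|m_{\tau_1}(X)-m_{\tau_1}(X')\|_\omega\le4e^{r^2}\sqrt{e_1}$. In the same way, $\|m_{\tau_K}(X')-m_{\tau_K}(X'')\|_\omega\le4e^{r^2}\sqrt{e_K}$. Applying Step 2 to $X'$ and using (4), we obtain
$$\|m_{\tau_1}(X)-m_{\tau_K}(X'')\|_\omega\le4e^{r^2}\sqrt{A\mathcal D}+S .$$
The two variables on the left are independent. By Fubini's theorem, the bound remains true with $m_{\tau_K}(X'')$ replaced by some constant $c_0$.

Finally, pass from $h_{\tau_k}(Y_{\tau_k})$ to $m_{\tau_k}(X)$, then to $m_{\tau_1}(X)$, then to $c_0$:
$$\|h_{\tau_k}(Y_{\tau_k})-c_0\|_\omega\le\sqrt{e_k}+2S+4e^{r^2}\sqrt{A\mathcal D}.$$
Inequalities (4) and (6) finish the proof. ∎

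### A.2 Proof of Theorem 3.1

Apply Lemma A.4 with $\omega(u)=\min(u,\sqrt u)$ and $c=c^*$. Then $\mathcal D=\mathcal E_{\rm DSM}$. Lemma A.1 and (3) give $\mathcal Q\le e\,\mathcal E_{\rm clf}$. Squaring and inserting the bounds on $A$ and $B$ proves both claims. ∎

For the extension to unbounded data, apply Lemma A.4 to the conditioned law, with the same $h$ and $c$ and with $\omega(u)=\min(u,1)$. Conditioning multiplies $\mathcal D$ and $\mathcal Q$ by at most $1/(1-\delta)$. This factor cancels against the probability $1-\delta$ of the event, and the complement contributes at most $\delta$. The same argument applies in the last step of Appendix A.3, which is the only step there that uses (A1) and (A2).

### A.3 Proof of Theorem 3.2

The $N$ classification terms in a batch share their times, so they are dependent. The next lemma shows that they nevertheless count as $N$ observations. Define
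$$W(\mathbf T)=\int\min_{c\in\mathbb R}\ \sum_{i=1}^Np_{T_i}(y)\,\bar\rho\big(h_{T_i}(y)-c\big)\,dy\ \in[0,N].$$

**Lemma A.5 (Lower tail).** *For $0\le s\le1$, we have $\mathbb E\,e^{-sW}\le\exp\big(-s\,\mathbb EW/(1+19s)\big)$.*

*Proof.* Let $W_i$ be defined like $W$, but without the $i$-th term. We first show that
$$0\le W-W_i\le1,\qquad\sum_i(W-W_i)\le19W.\tag{7}$$
Fix $y$ and abbreviate as in Lemma A.1. Let $w$ and $w_i$ be the two minima, attained at $c$ and $c_i$, and let $P=\sum_jp_j$. Then
$$0\le w-w_i\le p_i\,\bar\rho(h_i-c_i)\le p_i,$$
and integration over $y$ gives the first claim.

Recall that $\bar\rho(u+u')\le2\bar\rho(u)+2\bar\rho(u')$. Apply this to $c-c_i=(c-h_j)+(h_j-c_i)$, multiply by $p_j$, and sum over $j\ne i$. The result is $(P-p_i)\bar\rho(c-c_i)\le4w$. Hence, if $p_i\le P/2$,
$$w-w_i\le2p_i\,\bar\rho(h_i-c)+16\,w\,p_i/P .$$
At most one index has $p_i>P/2$, and for it we use $w-w_i\le w$. Summing gives $\sum_i(w-w_i)\le19w$, which proves (7).

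We now use the entropy method for self-bounding functions. Theorem 6.6 of Boucheron et al. (2013) applies to a function $W$ of independent variables and functions $W_i$ that omit the $i$-th variable. It states that, for real $s$,
$$-s\,\mathbb E[We^{-sW}]-\mathbb E[e^{-sW}]\log\mathbb E[e^{-sW}]\le\sum_i\mathbb E\big[e^{-sW}\phi(s(W-W_i))\big].$$
For $0<s\le1$, (3) and (7) bound the right side by $19s^2\,\mathbb E[We^{-sW}]$. With $\Psi(s)=-\log\mathbb Ee^{-sW}$, the inequality reads $\Psi\le(s+19s^2)\Psi'$. So $\Psi(s)(1/s+19)$ is nondecreasing. Its limit as $s\downarrow0$ is $\mathbb EW$. ∎

*Proof of the theorem.* Let $\lambda=1/(10b\log n)\le\frac1{10}$, and first fix a model.

**Step 1 (DSM term).** The DSM loss of one sample, minus that of the truth, is $j=|a|^2+2\langle a,\xi\rangle$. Let $R=(|a|+2|\xi|)^2$. Then $|j|\le|a|\sqrt R\le R$ and $\mathbb Ee^{R/(5b)}\le2$.

If $R\le1/(2\lambda)$, then $\phi(-\lambda j)\le\lambda^2j^2\le\lambda|a|^2/2$. Otherwise $R>5b\log n$, and $\phi(-\lambda j)\le e^{\lambda R}\le e^{1/2}e^{R/(5b)}/n$. Since $\mathbb Ej=\mathcal E_{\rm DSM}$, it follows that
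$$\mathbb Ee^{-\lambda j}\le1-\lambda\mathcal E_{\rm DSM}/2+4/n .$$
Over the $n$ independent samples,
$$\mathbb E\exp\Big(-\lambda\sum j\Big)\le\exp\big(4-n\lambda\mathcal E_{\rm DSM}/2\big).\tag{8}$$

**Step 2 (classification term).** The corresponding loss difference for sample $i$ is $-u_i$, where $u_i=h_{T_i}(Y^i)-c^*(\mathbf T,Y^i)$. Given $\mathbf T$, the $u_i$ are independent. The definition of $c^*$ gives $\sum_i\mathbb E[e^{u_i}-1\mid\mathbf T]=0$.

By concavity of $x\mapsto x^{2\lambda}$, and because $(1-e^{-1/2})^2>\frac17$,
$$e^{\lambda u}-1\le2\lambda(e^{u/2}-1)=\lambda(e^u-1)-\lambda(e^{u/2}-1)^2\le\lambda(e^u-1)-\tfrac\lambda7\,\bar\rho(u).$$
Using $x\le e^{x-1}$ on each factor, we get $\mathbb E[\exp(\lambda\sum_iu_i)\mid\mathbf T]\le e^{-\lambda W/7}$.

Put $\bar{\mathcal Q}=\mathbb EW/N$. Lemma A.5 with $s=\lambda/7\le\frac1{70}$, applied to each of the $M$ batches, yields
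$$\mathbb E\exp\Big(\lambda\sum u\Big)\le\exp\big(-n\lambda\bar{\mathcal Q}/9\big).\tag{9}$$

**Step 3 (empirical minimizer).** We follow the exponential-moment argument of Zhang (2006). Let $\hat{\mathcal E}(\theta)$ be $\hat{\mathcal L}(\theta)$ minus the empirical loss of the truth, and let $\mathcal G=\mathcal E_{\rm DSM}+\bar{\mathcal Q}$. By (8), (9) and Cauchy–Schwarz, every $\theta$ satisfies
$$\mathbb E\exp\big(n\lambda[\mathcal G(\theta)/18-\hat{\mathcal E}(\theta)/2]\big)\le e^2 .$$
Summing over $\Theta$ bounds the same expectation at $\hat\theta$ by $e^2|\Theta|$. Jensen's inequality and the minimality of $\hat\theta$ give
$$\mathbb E\,\mathcal G(\hat\theta)\le9\min_{\theta\in\Theta}(\mathcal E_{\rm DSM}+\mathcal E_{\rm clf})(\theta)+\frac{18(2+\log|\Theta|)}{n\lambda}.$$

Finally, apply Lemma A.4 with $\omega(u)=\min(u,1)$, and with $c(\mathbf T,y)$ the smallest minimizer in the definition of $W$. Then $\mathcal Q=\bar{\mathcal Q}$, so $\overline{\operatorname{Err}}(\theta)\lesssim\Gamma_N\,\mathcal G(\theta)$ for every $\theta$. ∎

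### A.4 Proof of Theorem 3.3

For a vector $w$, apply Lemma A.4 with $\omega(u)=u$, $h=w^\top g$ and $c=w^\top\bar g$. Then $\mathcal D=\frac12w^\top\mathcal Pw$ and $\mathcal Q=w^\top\mathcal I_Nw$. Hence
$$w^\top\mathcal Fw\le\mathbb E(h_T(Y_T)-c_0)^2\lesssim\Gamma_N\,w^\top H_Nw,$$
which is the first claim.

The gradient of the batch loss at $\theta^\star$ is $\frac1N\sum_i(2G^i\xi^i-D_i)$. The $\xi^i$ are centred given all times and noisy points. Given $\mathbf T$, the $D_i$ are independent and their means sum to zero. So the covariance of this gradient is indeed the matrix $V_N$ in (2).

We have $V_N\preceq(\kappa\mathcal P+\mathcal I_N)/N\preceq(1+\kappa)H_N/N$. Therefore $\Sigma_N\preceq(1+\kappa)H_N^{-1}/N$, and the first claim gives the second. ∎

### A.5 Proof of Theorem 3.4

Write $y=(y_1,y_\perp)$, and let $Y_{t,1}$ be the first coordinate of $Y_t$. The examples rest on the fact that $|y_\perp|$ reveals the time to within about $1/\Lambda$.

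**Step 1 (reading the time from a sample).** Let
$$\hat t(y)=1+\frac1L\log\frac{|y_\perp|}{\gamma_1\sqrt{d-1}},\qquad\beta=\log\frac{|Z_\perp|}{\sqrt{d-1}} .$$
Then $\hat t(Y_t)=t+\beta/L$. The chi-square Chernoff bound states that $\mathbb P(\pm\beta>s)\le\exp(-\frac{d-1}2\phi(\pm2s))$ for $s>0$. By (3), $\mathbb P(\sqrt{d-1}\,|\beta|>z)\le2e^{-\rho(z)/(2e)}$. Hence
$$\mathbb E|\beta/L|^2\lesssim\Lambda^{-2},\qquad\mathbb E|\beta/L|^3\lesssim\Lambda^{-3}.\tag{10}$$

Let $\nu(\mathbf T,y)$ be the sampled time nearest to $\hat t(y)$, and put $\nu_i=\nu(\mathbf T,Y^i)$. Then $|\nu_i-T_i|\le2|\beta^i|/L$, so $\mathbb E(\nu_i-T_i)^2\lesssim\Lambda^{-2}$ for any law of $\mathbf T$.

Moreover, $\nu_i\ne T_i$ requires another time within $|\beta^i|/L$ of $\hat t(Y^i)$. For independent uniform times, this has probability at most $2N|\beta^i|/L$ given $(T_i,\beta^i)$. In that case (10) gives
$$\mathbb E(\nu_i-T_i)^2\lesssim\min(\Lambda^{-2},N\Lambda^{-3})\le2/\Gamma_N .\tag{11}$$

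**Step 2 (the models).** Let $f(t)$ be $2-4t$ clipped to $[0,1]$, and let $\chi(y)$ be $2y_1$ clipped to $[-1,1]$. The models are $p^\theta_t=(1+\eta u_t)p_t$, with
$$u^{(1)}_t(y)=f(\hat t(y))\chi(y),\qquad u^{(2)}_t(y)=f(t)\chi(y),\qquad u^{(3)}_t(y)=\chi(y).$$
These functions are locally Lipschitz in $y$, since $f(\hat t)=1$ near $y_\perp=0$. They are odd in $y_1$ while $p_t$ is even, so the models are normalized. The unnormalized versions of the first two replace $\chi$ by $1$.

On $[-1,1]$, the map $u\mapsto h=\log(1+\eta u)$ has derivative in $[\frac45\eta,\frac43\eta]$ and a range of length less than one. The best constant $c$ lies in this range, so
$$\overline{\operatorname{Err}}\ge\operatorname{Var}h_T(Y_T)\gtrsim\eta^2\operatorname{Var}u_T(Y_T).$$
We also have
$$\mathbb P\big(|Y_{t,1}|<\tfrac12\big)\le e^{-1/(8\gamma_t^2)}\le\begin{cases}\zeta&\text{if }t\le\frac34,\\ e^{-r^2/32}&\text{for all }t.\end{cases}\tag{12}$$

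For $L_0$ large, the event $\{T\le\frac18,\ |\beta|\le L/8,\ |Y_{T,1}|\ge\frac12\}$ has probability at least $\frac1{16}$, and $|u|=1$ on it. In the normalized models $\mathbb Eu=0$. In the unnormalized ones, $u=0$ on $\{T\ge\frac58,\ |\beta|\le L/8\}$, which also has probability at least $\frac1{16}$. In all cases $\operatorname{Var}u\gtrsim1$.

**Step 3 (claims 1–3).** Models 1 and 3 have a time-independent $h$, so $\mathcal E_{\rm clf}=0$. In every model, $\mathcal E_{\rm DSM}\lesssim\eta^2\,\mathbb E\gamma_T^2|\nabla u|^2$. Since $\gamma_t\le2$, inequality (12) gives the DSM bounds in claims 2 and 3.

For model 1,
$$\gamma_t^2|\nabla u^{(1)}_t(Y_t)|^2\le\frac{16}{L^2|Z_\perp|^2}+16\cdot\mathbf 1\big\{|Y_{t,1}|<\tfrac12,\ \hat t(Y_t)<\tfrac12\big\}.$$
The first term has mean $16/(L^2(d-3))\lesssim\Lambda^{-2}$. If $t\le\frac34$, the event has probability at most $\zeta$. If $t>\frac34$, its probability is at most $\mathbb P(|\beta|>L/4)\lesssim\Lambda^{-2}$. This proves claim 1.

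When $\chi$ is replaced by $1$, the indicator term disappears, and model 2 has $\mathcal E_{\rm DSM}=0$.

For the classification loss of model 2, take $c(\mathbf T,y)=h_{\nu(\mathbf T,y)}(y)$ in Lemma A.1. Since $f$ is 4-Lipschitz, (3) gives
$$\mathcal E_{\rm clf}\lesssim\eta^2\,\frac1N\sum_i\mathbb E(\nu_i-T_i)^2 .$$
Step 1 now completes claim 2.

**Step 4 (claim 4).** Take $p_t^\theta=(1+\theta u^{(2)}_t)p_t$ with $|\theta|\le\frac14$ and $\theta^\star=0$. Then $g=u^{(2)}$ and $\frac1{16}\le\mathcal F\le1$.

Only the first coordinate of $\xi$ is nonzero. Comparing the conditional mean of $Z_1$ with the predictor $(Y_{t,1}-\operatorname{sign}Y_{t,1})/\gamma_t$ gives
$$\mathbb E[|\xi|^2\mid T=t]\le4\gamma_t^{-2}\Phi(-1/\gamma_t),$$
where $\Phi$ is the normal distribution function. For $t\le\frac12$ we have $\gamma_t\le2e^{-L/2}$. So, for $L_0$ large, this bound is at most half of
$$\mathbb P\big(|Y_{t,1}|<\tfrac12\big)=\Phi\big(-\tfrac1{2\gamma_t}\big)-\Phi\big(-\tfrac3{2\gamma_t}\big).$$
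Since $|G|^2=4\gamma_T^2f(T)^2\,\mathbf 1\{|Y_{T,1}|<\frac12\}$, it follows that $\mathcal C\le\mathcal P$. Thus $\kappa=1$ is admissible.

The weighted mean $\bar g$ minimizes the weighted squared error. Comparing it with $g_{\nu}$ and using (11) gives $\mathcal I_N\lesssim1/\Gamma_N$. By (12), $\mathcal P\lesssim\zeta\le\Lambda^{-4}$, whereas Theorem 3.3 gives $H_N\gtrsim\Lambda^{-3}$. For $L_0$ large we therefore have $H_N\le2\mathcal I_N$.

Each $D_i$ is odd in the first coordinate of $Y^i$, so $\mathbb E[D_i\mid\mathbf T]=0$ and $V_N\ge\mathcal I_N/N$. Consequently,
$$\Sigma_N=\frac{V_N}{H_N^2}\ge\frac1{4N\mathcal I_N}\gtrsim\frac{\Gamma_N}N\,\mathcal F^{-1}.$$

Finally, for large $M$ let $\Theta_M=\{0,\eta_M\}$ with $\eta_M=\sqrt{\Sigma_N/M}$. Here $|a|\lesssim1$, and $\xi$ is a standard normal coordinate minus its conditional mean, so $b\lesssim1$.

The first three $\theta$-derivatives of the batch loss are bounded by $C(1+\frac1N\sum_i|\xi^i|)$. At $\theta=0$, the first has mean zero and variance $V_N$, and the second has mean $H_N$. Taylor's formula, the central limit theorem and the law of large numbers give
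$$M\big(\hat{\mathcal L}(\eta_M)-\hat{\mathcal L}(0)\big)\ \Rightarrow\ \mathcal N\big(\tfrac12\Sigma_NH_N,\ \Sigma_N^2H_N^2\big).$$
Thus $\mathbb P(\hat\theta=\eta_M)\to\Phi(-\frac12)>0$. By Step 2, $\overline{\operatorname{Err}}(\eta_M)\gtrsim\Sigma_N/M$, which finishes the proof. ∎
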